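# On non-existence of $H$-solutions and optimal controls for the thermistor problem with thin electrodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Zhikov's thermistor system with mixed Dirichlet–Neumann conditions in dimension $N\ge3$. The electric potential solves a $p(x)$-Laplace equation whose exponent $p=\sigma(\theta)$ depends on the temperature. We show that this system may have no $H$-solution. Let $\sigma$ be Lipschitz and satisfy the usual Sobolev gap condition. Assume that it takes its maximum $\beta\in(2,2N-2)$ at zero and stays below some $q<\min\{\beta,N\}$ at high temperatures. In a smooth domain with a flat boundary piece, we construct an open, non-Lipschitz Dirichlet part and an open set of small data for which no heat conductivity matrix within prescribed bounds admits an $H$-solution. Relaxed solutions exist, but each has a discontinuous temperature and generates an exponent for which $H\ne W$, although $H=W$ for every constant exponent. With the temperature understood as a duality solution, the associated control problem in coefficients has no feasible point. For $\beta<2$, $H$-solutions exist for every Dirichlet part of positive measure.

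**Keywords:** thermistor problem, $p(x)$-Laplacian, Lavrentiev phenomenon, control in coefficients, non-existence, Hausdorff content

## 1. Introduction

### 1.1. The settings

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded smooth domain. Its boundary is split into an electrode $\Gamma_D$ and an insulated part $\Gamma_N$, both of positive measure. Kogut (2019) considered the following optimal control problem (OCP):

$$\text{Minimize}\quad \int_\Omega|\theta-\theta_d|^\ell\,dx \tag{1}$$

subject to

$$\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\operatorname{div}g\ \text{ in }\Omega,\qquad u|_{\Gamma_D}=0,\qquad (|\nabla u|^{p-2}\nabla u-g)\cdot\mathbf n|_{\Gamma_N}=0, \tag{2}$$

$$-\operatorname{div}(B\nabla\theta)=|\nabla u|^p\ \text{ in }\Omega,\qquad \theta|_{\partial\Omega}=0, \tag{3}$$

$$p=\sigma(\theta). \tag{4}$$

Here $1<\ell<N/(N-2)$, $\theta_d\in L^\ell(\Omega)$ and $g\in L^\infty(\Omega)^N$. Given $0<m_1\le m_2$, let $\mathfrak M$ be the set of measurable symmetric matrices with $m_1I\le B\le m_2I$. The control $B$ ranges over the subset $\mathfrak B_{ad}\subset\mathfrak M$ defined by a fixed bound on the total variation. The function $\sigma$ is continuous and

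$$1<\alpha\le\sigma\le\beta<\alpha^*, \tag{5}$$

where $\alpha^*=\alpha N/(N-\alpha)$ if $\alpha<N$, and $\alpha^*=\infty$ otherwise.

For a measurable exponent $p$, put

$$W_p=\Big\{u\in W^{1,1}(\Omega):\ \int_\Omega|\nabla u|^p dx<\infty,\ \ u=0\text{ a.e. on }\Gamma_D\Big\},$$

with the Luxemburg norm of the gradient. Let $H_p$ be the closure in $W_p$ of the functions from $C^\infty(\overline\Omega)$ that vanish on $\Gamma_D$. It contains all Lipschitz functions vanishing on $\Gamma_D$. It is also stable under truncation and under multiplication by smooth functions.

Let $G_B$ be the Green function of (3). For a finite measure $\mu$ on $\overline\Omega$, the function

$$G_B\mu=\int_\Omega G_B(\cdot,y)\,d\mu(y)$$

is the duality solution with right-hand side $\mu$.

**Definition 1.** A pair $(u,\theta)$ is an *$H$-solution* of (2)–(4) if, with $p=\sigma(\theta)$, we have $u\in H_p$, $\theta=G_B(|\nabla u|^p)$, and

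$$\int_\Omega(|\nabla u|^{p-2}\nabla u-g)\cdot\nabla\varphi\,dx=0\qquad\forall\varphi\in H_p. \tag{6}$$

The feasible set $\Xi_0$ consists of the corresponding tuples $(B,u,\theta,p)$ with $B\in\mathfrak B_{ad}$.

For Dirichlet conditions, regular solutions were obtained under smallness assumptions by Zhikov (1997) and by Pimentel and Urbano (2020). Zhikov (2008, 2011) removed the smallness by regularizing the system and relaxing the heat equation. His method gives $u\in W_p$, but does not show that $u\in H_p$. The control problem was studied by D'Apice, De Maio and Kogut (2018) and by Kogut (2019). The latter paper obtains optimal controls on the hypothesis that a regular feasible point exists. Its Remark 7 leaves open whether $\Xi_0\ne\emptyset$, even for smooth $\sigma$.

We answer this question negatively for the mixed problem.

### 1.2. Relaxation of the original problem

Our estimates apply to a class that also contains all limits of Zhikov's regularization. For $w>0$, put

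$$F_{p,w}(\xi,a)=\frac{w|\xi|^p}{p}+\frac{w^{1-p'}|a|^{p'}}{p'},\qquad F_p=F_{p,1}.$$

Young's inequality gives $\xi\cdot a\le F_{p,w}(\xi,a)$. For $w=1$, equality holds exactly when $a=|\xi|^{p-2}\xi$.

**Definition 2.** A tuple $(u,\theta,A,\mu)$ is a *dissipative solution* if $\mu$ is a finite non-negative measure on $\overline\Omega$, $\theta=G_B\mu$, $p=\sigma(\theta)$, $u\in W_p$, $A\in L^1(\Omega)^N$, and

$$\mu\ge F_p(\nabla u,A)\,dx, \tag{7}$$

$$\int_\Omega(A-g)\cdot\nabla\varphi\,dx=0\quad\text{for all Lipschitz }\varphi\text{ vanishing near }\overline{\Gamma}_D, \tag{8}$$

$$\int\varphi\,d\mu=\int_\Omega\varphi\,g\cdot\nabla u\,dx-\int_\Omega u\,(A-g)\cdot\nabla\varphi\,dx\quad\forall\varphi\in C^\infty(\overline\Omega). \tag{9}$$

The last integral is finite, since $A\in L^{\beta'}$ by (7) and $u\in L^\beta$ by (5). Every $H$-solution is dissipative, with $A=|\nabla u|^{p-2}\nabla u$ and $\mu=|\nabla u|^pdx$. To get (9), test (6) with $\varphi u$.

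Identity (9) is Zhikov's relaxed form of the Joule heat. Encoding the constitutive law by (7) is a standard device of convex duality; compare Brezis and Ekeland (1976).

Kogut (2019) introduced another relaxation, in which $p$ is a fictitious control. Let $\mathfrak S_{ad}$ be the compact subset of $C(\overline\Omega)$ formed by the exponents with values in $[\alpha,\beta]$ and a fixed logarithmic modulus of continuity. The *quasi-feasible set* $\widehat\Xi_0(\tau)$ is defined like $\Xi_0$, with (4) replaced by

$$p\in\mathfrak S_{ad},\qquad \|p-\sigma(\theta)\|_{L^2(\Omega)}\le\tau .$$

### 1.3. Main results

We write $U_r(x)$ for open balls, $U_r=U_r(0)$, $U_r^+=U_r\cap\{x_N>0\}$ and $\Pi=\{x_N=0\}$. Our assumptions are as follows.

**(A1)** The function $\sigma$ is Lipschitz with constant $L$, satisfies (5), and $\sigma(0)=\beta$. For some $T>0$ and $q$,

$$2<\beta<2(N-1),\qquad \sigma(t)\le q<\min\{\beta,N\}\quad\text{for }t\ge T.$$

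**(A2)** The boundary has a flat piece: $\Omega\cap U_4=U_4^+$.

For example, if $N=3$, then (A1) holds for the analytic function

$$\sigma(t)=\beta-(\beta-\alpha)\frac{t^2}{1+t^2}$$

with $(\alpha,\beta)=(5/2,7/2)$, and also with $(\alpha,\beta)=(1.99,2.01)$.

Put $\Gamma_0=\partial\Omega\setminus\overline U_3$. Let $\chi$ be the radial function equal to $1$ on $U_1$ and to $0$ outside $U_2$, with radial derivative $-c\exp\big(-1/((t-1)(2-t))\big)$ for $1<t<2$. The field

$$g_*=|\nabla\chi|^{\beta-2}\nabla\chi$$

is of class $C^\infty$ and tangent to $\partial\Omega$.

**Theorem 1.** *Assume (A1)–(A2) and fix $0<m_1\le m_2$. There is $V_0\in(0,1)$ such that, for every $V\in(0,V_0]$, one can find a relatively open set $\Gamma_D\supset\Gamma_0$, with $\Gamma_N$ of positive measure, having the following properties.*

*(i) $H_s=W_s$ for every constant exponent $s\in(1,\infty)$.*

*(ii) If $\|V^{1-\beta}g-g_*\|_{L^\infty}\le V_0$ and $B\in\mathfrak M$, then (2)–(4) has no $H$-solution.*

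*(iii) For all such $g$ and $B$, dissipative solutions exist. Each satisfies $u\in W_p\setminus H_p$, and neither $\theta$ nor $p$ has a representative in $C(\overline\Omega)$.*

*If $\beta>N$, one can take for $\Gamma_D$ the union of $\Gamma_0$ and a sequence of disjoint discs converging to a point. If $N<\beta<2(N-2)$ and $q<N-1$, one can take $\Gamma_0$ with a single power cusp attached.*

**Corollary 1.** *For the data of Theorem 1, $\Xi_0=\emptyset$, so the OCP (1)–(4) has no solution for any $\theta_d$. Moreover, $\widehat\Xi_0(\tau)=\emptyset$ for all sufficiently small $\tau\ge0$.*

**Remark 1.** Kogut (2019) admits any distributional solution of (3) in $W^{1,\gamma}_0(\Omega)$, where $\gamma=N\ell/(N+\ell)$. Suppose that $\gamma>1$ and that $m_2/m_1$ is close enough to $1$. Then $-\operatorname{div}(B\nabla\cdot)$ is injective on $W_0^{1,\gamma}(\Omega)$, being a small perturbation of $-m_2\Delta$ (Meyers, 1963). Such solutions are therefore duality solutions, and Corollary 1 holds with that definition as well.

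The main tool is an estimate of the current that a heated electrode can draw. Put

$$d=\min\Big\{N-q,\ N-1-\frac\beta2\Big\}>0,$$

and, for $K\subset\Pi$, define the Hausdorff content

$$\mathfrak h(K)=\inf\Big\{\sum_i\rho_i^d:\ K\subset\bigcup_iU_{\rho_i}(z_i),\ z_i\in\Pi\Big\}.$$

**Theorem 2.** *Assume (A1)–(A2). Let $B\in\mathfrak M$ and $\|g\|_{L^\infty}\le1$, and let $(u,\theta,A,\mu)$ be a dissipative solution with $\mu(\overline\Omega)\le1$. Then, for every Lipschitz $\varphi$ supported in $\overline U_2$,*

$$\Big|\int_\Omega(A-g)\cdot\nabla\varphi\,dx\Big|\le C\|\varphi\|_{W^{1,\infty}}\ \mathfrak h\big(\overline\Gamma_D\cap\operatorname{supp}\varphi\big)^{1/\beta}, \tag{10}$$

*where $C$ does not depend on $\Gamma_D$, $B$, $g$ or the solution.*

The number $\beta/2$ has a simple heuristic meaning. Since $\theta=0$ on $\partial\Omega$, there is always a cold, well-conducting layer along the boundary. A layer of thickness $t$ stays cold in a field of strength $E$ only if $E^\beta t^2\lesssim1$. It therefore carries a sheet current $tE^{\beta-1}\lesssim E^{\beta/2-1}$, which is the law of a $(\beta/2)$-Laplacian in $N-1$ variables.

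For $\beta>2$ we have $N-\beta<d$. A set of dimension between these two numbers has positive capacity in the cold material, yet by (10) it draws no current. We show that the material near such a set stays cold along many rays. An $H$-solution must then vanish on the set, while no current is available to bring the potential down to zero.

The bound $\beta>2$ cannot be lowered.

**Theorem 3.** *Let $\sigma$ be Lipschitz, satisfy (5), and let $\sigma(0)=\beta<2$. For every $\Gamma_D$ of positive measure, every $g\in L^\infty(\Omega)^N$ and every $B\in\mathfrak M$, the system (2)–(4) has an $H$-solution with $\theta$ Hölder continuous in $\overline\Omega$.*

Examples of $H\ne W$ for a *prescribed* exponent go back to Zhikov (see Zhikov, 1995), and fractal versions are due to Balci, Diening and Surnachev (2020). The instability of Dirichlet conditions on thin sets under a change of a constant exponent was studied by Lindqvist (1993) and by Hedberg and Kilpeläinen (1999). These are the closest antecedents of our construction. In Theorem 1 the exponent is an unknown, and the conclusion concerns every exponent that the system can generate.

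## 2. Preliminaries and some auxiliary results

### 2.1. On the Green function

Write $I_k\mu(x)=\int|x-y|^{k-N}d\mu(y)$. We use the classical weak-type estimate

$$|\{I_2\mu>t\}|\le C\big(\mu(\mathbb R^N)/t\big)^{N/(N-2)}. \tag{11}$$

The function $G_B$ is symmetric, and we extend it by zero to $\partial\Omega$. There are constants $C_0$ and $\kappa\in(0,1)$, uniform over $\mathfrak M$, such that

$$0\le G_B(x,y)\le C_0|x-y|^{2-N}, \tag{12}$$

$$|G_B(x,y)-G_B(z,y)|\le C_0|x-z|^\kappa\big(|x-y|^{2-N-\kappa}+|z-y|^{2-N-\kappa}\big) \tag{13}$$

for $x,z\in\overline\Omega$ (Grüter and Widman, 1982). By (12), estimate (13) also holds for any smaller $\kappa$. In addition, $G_B$ maps finite measures boundedly into $W_0^{1,\gamma}(\Omega)$ for $1\le\gamma<N/(N-1)$, uniformly over $\mathfrak M$ (Stampacchia, 1965).

It follows that, for $B_n\in\mathfrak M$,

$$B_n\to B\ \text{a.e.},\quad\mu_n\overset{*}{\rightharpoonup}\mu\ \text{on }\overline\Omega\quad\Longrightarrow\quad G_{B_n}\mu_n\to G_B\mu\ \text{in }L^1(\Omega). \tag{14}$$

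Indeed, the sequence is precompact in $L^1$. For bounded $\psi$, the functions $G_{B_n}\psi$ converge to $G_B\psi$ in $H^1_0$, and hence uniformly by (13). This identifies the limit.

The next lemma bounds the heat produced in the cold region.

**Lemma 1.** *Let $B\in\mathfrak M$, $\theta=G_B\mu$, $0\le f\,dx\le\mu$ and $U_{2r}(x)\subset\Omega$. Then*

$$\int_{U_r(x)\cap\{\theta\le T\}}f\,dy\le C(N)\,m_2\,T\,r^{N-2}.$$

*Proof.* Put $f_k=\min\{f,k\}\mathbf 1_{\{\theta\le T\}}$ and $\vartheta=G_Bf_k\in H_0^1(\Omega)$. Since $0\le\vartheta\le\theta$, we have $f_k(\vartheta-T)_+=0$. Testing the equation for $\vartheta$ with $(\vartheta-T)_+$ gives $\vartheta\le T$.

Let $\zeta$ be a cut-off for $U_r(x)\subset U_{2r}(x)$. Testing with $\zeta^2(2T-\vartheta)$, we get

$$T\int f_k\zeta^2\le-\int\zeta^2B\nabla\vartheta\cdot\nabla\vartheta+2\int\zeta(2T-\vartheta)B\nabla\vartheta\cdot\nabla\zeta\le4T^2m_2\int|\nabla\zeta|^2 .$$

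Now let $k\to\infty$. □

### 2.2. On the passage to the limit

**Lemma 2.** *Let $O\subset O'$ be open sets, with $O$ bounded. Suppose that $\alpha\le p_n\le\beta$, that $p_n\to p$ and $w_n\to1$ in measure on $O$, and that $\xi_n\rightharpoonup\xi$ and $a_n\rightharpoonup a$ in $L^1(O)^N$. If Radon measures $e_n\ge F_{p_n,w_n}(\xi_n,a_n)\mathbf 1_O\,dx$ converge weakly-$*$ on $O'$ to $e$, then $e\ge F_p(\xi,a)\mathbf 1_O\,dx$.*

*Proof.* Pass to a subsequence. By Egorov's theorem, $p_n$ and $w_n$ converge uniformly on sets $E$ exhausting $O$ in measure. For bounded fields $y,z$, Young's inequality gives

$$F_{p_n,w_n}(\xi_n,a_n)\ge y\cdot\xi_n+z\cdot a_n-F_{p_n,w_n}(z,y).$$

Hence $e\ge\big(y\cdot\xi+z\cdot a-F_p(z,y)\big)\mathbf 1_E\,dx$. Shrink $E$ slightly so that $\xi$ and $a$ are bounded on it, and take $y=|\xi|^{p-2}\xi$ and $z=|a|^{p'-2}a$ there. □

**Lemma 3.** *Assume (5), and fix $\Gamma_D$ and $g$. Let $B_n\in\mathfrak M$ converge a.e. to $B$, let $0\le\varepsilon_n\to0$, and let $\alpha\le p_n\le\beta$. Put $X_n=H_\beta$ if $\varepsilon_n>0$, and $X_n=H_{p_n}$ otherwise. Suppose that $u_n\in X_n$ and*

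$$\int_\Omega\big(|\nabla u_n|^{p_n-2}\nabla u_n+\varepsilon_n|\nabla u_n|^{\beta-2}\nabla u_n-g\big)\cdot\nabla\varphi\,dx=0\quad\forall\varphi\in X_n. \tag{15}$$

*Let $\mu_n=(|\nabla u_n|^{p_n}+\varepsilon_n|\nabla u_n|^\beta)dx$ and $\theta_n=G_{B_n}\mu_n$. If $p_n-\sigma(\theta_n)\to0$ in measure, then there is a dissipative solution for $B$ such that, along a subsequence, $u_n\rightharpoonup u$ in $W^{1,\alpha}$, $\theta_n\to\theta$ in $L^1$, and $p_n\to\sigma(\theta)$ in measure.*

*Proof.* Testing (15) with $u_n$ bounds $\mu_n(\overline\Omega)$. Along a subsequence,

$$u_n\rightharpoonup u\ \text{in }W^{1,\alpha},\qquad |\nabla u_n|^{p_n-2}\nabla u_n\rightharpoonup A\ \text{in }L^{\beta'},\qquad\mu_n\overset{*}{\rightharpoonup}\mu .$$

By (5), $u_n\to u$ in $L^\beta$. The $L^{\beta'}$-norm of $\varepsilon_n|\nabla u_n|^{\beta-1}$ is $O(\varepsilon_n^{1/\beta})$. By (14), $\theta_n\to\theta=G_B\mu$ in $L^1$, so $p_n\to\sigma(\theta)$ in measure.

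Lemma 2 gives (7), and hence $u\in W_p$. Passing to the limit in (15) gives (8). Doing the same with the test functions $\varphi u_n$ gives (9). □

**Proposition 1.** *Under (A1), a dissipative solution exists for all $\Gamma_D$ of positive measure, all $g\in L^\infty(\Omega)^N$ and all $B\in\mathfrak M$.*

*Proof.* We use Zhikov's regularization. Fix $\varepsilon>0$. Given $\vartheta\in L^1(\Omega)$, let $u\in H_\beta$ solve (15) with the exponent $\sigma(\vartheta)$. Since $\beta>2$, the $\varepsilon$-term is uniformly monotone. Dominated convergence then shows that $\vartheta\mapsto u$ is continuous from $L^1$ to $W^{1,\beta}$.

Thus the map

$$\vartheta\mapsto G_B\big(|\nabla u|^{\sigma(\vartheta)}+\varepsilon|\nabla u|^\beta\big)$$

is continuous in $L^1$, and its range is bounded in $W_0^{1,1}$. Schauder's theorem provides a fixed point. Let $\varepsilon\to0$ and apply Lemma 3. □

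## 3. On the current through thin electrodes

In Sections 3–5 we assume (A1)–(A2). The constants $C$ do not depend on $\Gamma_D$, $g$, $B\in\mathfrak M$ or the solution.

*Proof of Theorem 2.* Put $K=\overline\Gamma_D\cap\operatorname{supp}\varphi$. Since $p\le\beta$ everywhere and $p\le q$ on $\{\theta>T\}$, inequality (7) gives

$$\int_\Omega|A|^{\beta'}dx+\int_{\{\theta>T\}}|A|^{q'}dx\le C. \tag{16}$$

So (10) is immediate if $\mathfrak h(K)\ge8^{-d}$, and it follows from (8) if $K=\emptyset$. Otherwise take a finite cover of $K$ by balls $U_{\rho_i}(z_i)$, with $z_i\in\Pi$, each meeting $K$, such that $\Sigma:=\sum_i\rho_i^d<8^{-d}$.

Let $\zeta_i$ be cut-offs for $U_{\rho_i}(z_i)\subset U_{2\rho_i}(z_i)$ with $|\nabla\zeta_i|\le1/\rho_i$, and let $\zeta=\max_i\zeta_i$. Split $\Omega\cap\{\zeta>0\}$ into disjoint sets $P_i\subset U_{2\rho_i}(z_i)$ on which $\zeta=\zeta_i$. The function $\varphi(1-\zeta)$ is admissible in (8). Hence

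$$\Big|\int_\Omega(A-g)\cdot\nabla\varphi\Big|=\Big|\int_\Omega(A-g)\cdot\nabla(\varphi\zeta)\Big|\le C\|\varphi\|_{W^{1,\infty}}\Big(\Sigma+\sum_i\frac1{\rho_i}\int_{P_i}|A|\Big). \tag{17}$$

We estimate the last sum on three regions. In the first two we use, with $k\ge1$, the inequality

$$\rho^{-1}|A|\le k^{-1}|A|^{s'}+k^{s-1}\rho^{-s}.$$

*The hot region $P_i\cap\{\theta>T\}$.* Take $s=q$. Since the $P_i$ are disjoint, (16) bounds the total contribution by

$$Ck^{-1}+Ck^{q-1}\sum_i\rho_i^{N-q}.$$

*The boundary layer $P_i\cap\{x_N<\rho_i^{\beta/2}\}$.* Its volume is at most $C\rho_i^{N-1+\beta/2}$. With $s=\beta$, the total contribution is at most

$$Ck^{-1}+Ck^{\beta-1}\sum_i\rho_i^{N-1-\beta/2}.$$

*The remaining cold region.* Let $t=2^j\rho_i^{\beta/2}<2\rho_i$, with $j\ge0$. The set $U_{2\rho_i}(z_i)\cap\{t\le x_N<2t\}$ is covered by $C(\rho_i/t)^{N-1}$ balls $U$ of radius $t/4$ whose doubles lie in $\Omega$. Lemma 1, with $f=|A|^{p'}/p'$, and Hölder's inequality give

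$$\int_{U\cap\{\theta\le T\}}|A|\le Ct^{N/\beta}\big(t^N+t^{N-2}\big)^{1/\beta'}\le Ct^{N-2+2/\beta}.$$

Summing over these balls gives $C\rho_i^{N-1}t^{2/\beta-1}$. Since $\beta>2$, the sum over $j$ is comparable to its first term. The contribution of this part of $P_i$ is therefore at most

$$C\rho_i^{N-2}\big(\rho_i^{\beta/2}\big)^{2/\beta-1}=C\rho_i^{N-1-\beta/2}.$$

Altogether, the bracket in (17) is at most $C(k^{-1}+k^{\beta-1}\Sigma)$. Choose $k=\Sigma^{-1/\beta}$ and take the infimum over the covers. □

## 4. Asymptotic analysis of dissipative solutions

Put $M=(2N+2)\beta$. We say that $\Gamma_D$ is *$\delta$-small at* a point $x\in\Pi\cap U_{1/4}$ if $\Gamma_D\supset\Gamma_0$ and

$$\mathfrak h\big(\overline\Gamma_D\cap\overline U_2\cap\overline U_r(x)\big)\le\delta r^M\qquad\text{for all }r>0. \tag{18}$$

We study two limits, that of small data and that of small scales. Both rest on the identity

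$$\Lambda^{-\beta}F_p(\nabla u,A)=F_{p,w}\big(\Lambda^{-1}\nabla u,\ \Lambda^{1-\beta}A\big),\qquad w=\Lambda^{p-\beta},\quad\Lambda>0. \tag{19}$$

The first result says that small electrodes do not lower the potential around them.

**Proposition 2.** *Let $V_n\to0$, $V_n^{1-\beta}g_n\to g_*$ in $L^\infty$, and $B_n\in\mathfrak M$. Let $\Gamma_D^n$ be $V_n^{\beta^2}$-small at some point. Then any corresponding dissipative solutions satisfy, with $v_n=u_n/V_n$ and $n$ large,*

$$\mu_n(\overline\Omega)\le CV_n^\beta,\qquad v_n\to1\ \text{ in }L^1(U_1^+),\qquad\int_{U_1^+}|\nabla v_n|^{p_n}dx\to0 .$$

*Proof.* For large $n$ we have $|g_n|\le1$. Identity (9) with $\varphi=1$, together with (7), gives

$$\mu_n(\overline\Omega)=\int_\Omega g_n\cdot\nabla u_n\le\tfrac12\mu_n(\overline\Omega)+C\int_\Omega|g_n|^{\beta'} .$$

This proves the first assertion.

Put $a_n=V_n^{1-\beta}A_n$, $e_n=V_n^{-\beta}\mu_n$ and $w_n=V_n^{p_n-\beta}\ge1$. By (19), $e_n\ge F_{p_n,w_n}(\nabla v_n,a_n)\,dx$. Since $v_n=0$ on $\Gamma_0$, the sequence $v_n$ is bounded in $W^{1,\alpha}(\Omega)$.

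By (11) and (12), the set $Z_n=\{\theta_n>V_n^{2\beta/N}\}$ has measure at most $CV_n^\beta$. Outside $Z_n$ we have $\beta-p_n\le LV_n^{2\beta/N}$, so $p_n\to\beta$ and $w_n\to1$ uniformly there. On $Z_n$,

$$\int_{Z_n}|a_n|^{\beta'}\le V_n^{-\beta}\big(|Z_n|+\alpha'\mu_n(\overline\Omega)\big)\le C.$$

Thus $a_n$ is bounded in $L^{\beta'}(\Omega)^N$.

Let $v,a,e$ be weak limits along a subsequence. Lemma 2 gives $e\ge F_\beta(\nabla v,a)\,dx$, and (9) gives $e(\overline\Omega)=\int g_*\cdot\nabla v$. By Theorem 2 and (18) with $r=3$, we have $\int(A_n-g_n)\cdot\nabla\chi=O(V_n^\beta)$. Therefore

$$\int a\cdot\nabla\chi=\int g_*\cdot\nabla\chi=\int F_\beta(\nabla\chi,g_*).$$

Combining these facts with Young's inequality, we find

$$\begin{aligned}\int F_\beta(\nabla v,a)\le e(\overline\Omega)&=\int\big(g_*\cdot\nabla v+a\cdot\nabla\chi-F_\beta(\nabla\chi,g_*)\big)\\&\le\int\big(F_\beta(\nabla v,g_*)+F_\beta(\nabla\chi,a)-F_\beta(\nabla\chi,g_*)\big)=\int F_\beta(\nabla v,a).\end{aligned}$$

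Equality holds throughout. Hence $\nabla v=\nabla\chi$, $a=g_*$ and $e=|\nabla\chi|^\beta dx$. Since $v=\chi=0$ on $\Gamma_0$, we get $v=\chi$.

The limit does not depend on the subsequence. So $v_n\to1$ in $L^1(U_1^+)$, and

$$\int_{U_1^+}|\nabla v_n|^{p_n}\le\beta\,e_n(\overline U_1)\to0 .\qquad\square$$

The second result excludes a concentration of heat at a point where the electrode is small. It is a blow-up argument in the spirit of $p$-harmonic approximation (Duzaar and Mingione, 2004). No continuity of the exponent is assumed.

**Proposition 3.** *There are $\eta\in(0,1/4]$ and $r_0\in(0,1/2]$ with the following property. Let $\Gamma_D$ be $1$-small at $x$, and let $\|g\|_{L^\infty}\le1$. If a dissipative solution satisfies $\mu(\overline\Omega)\le r_0^N$, then*

$$\mu(U_t(x))\le Ct^{N-\eta}\qquad\text{for all }t>0.$$

*Proof.* By (5), we can choose $s\in(1,\alpha)$ with $s^*>\beta$. Put $\eta=\min\{1/4,\,1-s/\alpha\}$. By the gradient bound of Ural'tseva (1968), every $\beta$-harmonic function in $U_1$ satisfies

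$$\int_{U_\lambda}|\nabla v|^\beta\le C_1\lambda^N\int_{U_1}|\nabla v|^\beta,\qquad0<\lambda\le\tfrac12. \tag{20}$$

Fix such a $\lambda$ with $C_1\lambda^\eta<1$.

We claim that there is $r_0$ such that, if $\mu(\overline\Omega)\le1$ and $r\le r_0$, the conditions

$$\mu(U_r(x))\le r^{N-\eta},\qquad\mu(U_t(x))\le\lambda^{-N}t^{N-\eta}\ \text{ for all }t\ge r \tag{21}$$

imply $\mu(U_{\lambda r}(x))\le(\lambda r)^{N-\eta}$. If so, (21) holds with $\lambda r$ in place of $r$. It holds for $r=r_0$ when $\mu(\overline\Omega)\le r_0^N$, so the proposition follows by induction.

Suppose the claim fails for a sequence of data, solutions, points $x_n$ and radii $r_n\to0$. Put $\Lambda_n=r_n^{-\eta/\beta}$, and let $c_n$ be the mean of $u_n$ over $x_n+U_{r_n}^+$. Since $u_n=0$ on $\Gamma_0$, we have $|c_n|\le Cr_n^{-N}$. On $U_1^+$ define

$$v_n(y)=\frac{u_n(x_n+r_ny)-c_n}{\Lambda_nr_n},\qquad(a_n,\hat g_n)(y)=\frac{(A_n,g_n)(x_n+r_ny)}{\Lambda_n^{\beta-1}},$$

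$$p_n(y)=\sigma(\theta_n(x_n+r_ny)),\qquad w_n=\Lambda_n^{p_n-\beta}\in[r_n^\eta,1].$$

On $U_1$ define $e_n(E)=r_n^{\eta-N}\mu_n(x_n+r_nE)$. Then $\hat g_n\to0$ uniformly, and

$$e_n\ge F_{p_n,w_n}(\nabla v_n,a_n)\mathbf 1_{U_1^+}dy,\qquad e_n(U_1)\le1,\qquad e_n(U_\lambda)>\lambda^{N-\eta}. \tag{22}$$

*Step 1: compactness.* Apply (12) to the part of $\mu_n$ inside $U_{2r_n}(x_n)$. For the rest apply (13) with $z=x_n\in\partial\Omega$. By (21), in $x_n+U_{r_n}^+$ we have

$$\theta_n\le C_0I_2\big(\mu_n|_{U_{2r_n}(x_n)}\big)+Cr_n^\kappa\int_0^\infty\min\{t^{N-\eta},1\}\,t^{1-N-\kappa}dt,$$

and the last integral is finite. Put

$$Z_n=\{y\in U_1^+:\ \theta_n(x_n+r_ny)>r_n^{\kappa/2}\}.$$

By (11), for large $n$,

$$|Z_n|\le Cr_n^{(2-\eta-\kappa/2)N/(N-2)}\le r_n .$$

Outside $Z_n$ we have $\beta-p_n\le Lr_n^{\kappa/2}$, so $p_n\to\beta$ and $w_n\to1$ uniformly there. On $Z_n$, Hölder's inequality and (22) give

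$$\int_{Z_n}|\nabla v_n|^s\le|Z_n|^{1-s/\alpha}\big(|Z_n|+\beta r_n^{-\eta}\big)^{s/\alpha}\le C.$$

Thus $v_n$, which has mean zero, is bounded in $W^{1,s}(U_1^+)$. Since $w_n\le1$, the fields $a_n$ are bounded in $L^{\beta'}$.

Along a subsequence, $v_n\to v$ weakly in $W^{1,s}$ and strongly in $L^\beta$. Also $a_n\rightharpoonup a$ in $L^{\beta'}$ and $e_n\overset{*}{\rightharpoonup}e$ on $U_1$. Lemma 2 gives

$$e\ge F_\beta(\nabla v,a)\mathbf 1_{U_1^+}dy. \tag{23}$$

In particular, $v\in W^{1,\beta}(U_1^+)$.

*Step 2: the limit equation.* Let $\varphi\in C_0^\infty(U_1)$, and apply Theorem 2 to $\varphi((\cdot-x_n)/r_n)$. By (18),

$$\int_{U_1^+}(a_n-\hat g_n)\cdot\nabla\varphi=O\big(r_n^{M/\beta-N}\big)=O(r_n^{N+2}).$$

Identity (9) becomes

$$\int\varphi\,de_n=\int_{U_1^+}\varphi\,\hat g_n\cdot\nabla v_n-\int_{U_1^+}\Big(v_n+\frac{c_n}{\Lambda_nr_n}\Big)(a_n-\hat g_n)\cdot\nabla\varphi .$$

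The term containing $c_n$ is $O(r_n)$. In the limit,

$$\int_{U_1^+}a\cdot\nabla\varphi=0,\qquad\int\varphi\,de=-\int_{U_1^+}v\,a\cdot\nabla\varphi .$$

Since $v\in W^{1,\beta}$ and $a\in L^{\beta'}$, we may use $\varphi v$ in the first identity. This gives $e=a\cdot\nabla v\,\mathbf 1_{U_1^+}dy$. Comparison with (23) forces equality in Young's inequality. Hence

$$a=|\nabla v|^{\beta-2}\nabla v,\qquad e=|\nabla v|^\beta\mathbf 1_{U_1^+}dy .$$

The even extension of $v$ is therefore $\beta$-harmonic in $U_1$. By (20),

$$\limsup_n e_n(U_\lambda)\le e(\overline U_\lambda)\le C_1\lambda^N<\lambda^{N-\eta},$$

which contradicts (22). □

## 5. On the non-existence of $H$-solutions

### 5.1. Construction of the electrodes

By (A1), $\max\{0,N-\beta\}<d<N-2$. We choose a compact set

$$S\subset U_{1/4}\cap\{x_{N-1}=x_N=0\}$$

of dimension $D$ with $N-\beta<D<d$. If $\beta>N$, take $S=\{0\}$ and $D=0$. Otherwise take a self-similar Cantor set. In both cases $S$ carries a probability measure $\nu$ with

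$$c\,r^D\le\nu(U_r(x))\le Cr^D,\qquad x\in S,\quad0<r\le1 .$$

Fix $b\in(N-D,\beta)$. Then

$$I_1\nu\in L^{b'}(U_1). \tag{24}$$

Indeed, interpolation between $L^1$ and $L^\infty$ bounds the $L^{b'}$-norm of $y\mapsto r^{1-N}\nu(U_r(y))$ by $Cr^{1-(N-D)/b}$. These bounds are summable over dyadic $r\le2$.

**Lemma 4.** *For every $\delta>0$ there is a relatively open set $\Gamma_D$, with $\Gamma_N$ of positive measure, such that:*

- *$S\subset\overline\Gamma_D$, and $\Gamma_D$ is $\delta$-small at every point of $S$;*
- *$H_s=W_s$ for all constants $s\in(1,\infty)$.*

*In the two special cases of Theorem 1, it can be chosen in the form stated there.*

*Proof.* For $k\ge1$ and $0<\rho_k\le2^{-k-2}$, put

$$\Gamma_k=\big\{z\in\Pi:\ \operatorname{dist}(z,\,S+2^{-k}\mathbf e_{N-1})<\rho_k\big\},\qquad\Gamma_D=\Gamma_0\cup\bigcup_{k\ge1}\Gamma_k .$$

For $S=\{0\}$, the $\Gamma_k$ are disjoint discs. In general,

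$$\overline\Gamma_D\cap\overline U_2=S\cup\bigcup_{k\ge1}\overline\Gamma_k,\qquad\mathfrak h(S)=0,\qquad\mathfrak h(\overline\Gamma_k)\le C\rho_k^{d-D}.$$

Choose $\rho_k$ so small that $\mathfrak h(\overline\Gamma_k)\le\delta\,2^{-k}\,2^{-(k+1)M}$. If $x\in S$ and $\overline\Gamma_k$ meets $\overline U_r(x)$, then $r\ge2^{-k-1}$. Summing over such $k$ gives (18).

If $N<\beta<2(N-2)$ and $q<N-1$, then $S=\{0\}$ and $d>1$. We may instead add to $\Gamma_0$ the cusp

$$\big\{(y,t,0):\ y\in\mathbb R^{N-2},\ 0<t<7/2,\ |y|<\rho\,t^{M/(d-1)}\big\}.$$

For $r\le2$ and small $\rho$, its part in $\overline U_r$ is covered by $Cr/h$ balls of radius $2h$, where $h=\rho r^{M/(d-1)}$. This part has content at most $C\rho^{d-1}r^{M+1}$, so (18) holds when $\rho$ is small.

It remains to prove $H_s=W_s$. We use two facts from nonlinear potential theory (Adams and Hedberg, 1996, Chapters 6 and 9):

- A quasicontinuous function in $W^{1,s}(\mathbb R^N)$ is finely continuous quasi-everywhere.
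- If it vanishes quasi-everywhere on a closed set, it is a $W^{1,s}$-limit of smooth functions vanishing near that set. This is the Havin–Bagby theorem.

Extend $u\in W_s$ to a quasicontinuous function in $W^{1,s}(\mathbb R^N)$. We must show that it vanishes quasi-everywhere on $\overline\Gamma_D$. For $s>N$ this follows from continuity, so let $s\le N$.

The set $\{u=0\}\cap\Gamma_D$ has positive lower $(N-1)$-dimensional density at each point of $\overline\Gamma_D\setminus S$. It is therefore not thin there in Wiener's sense. By fine continuity, $u=0$ quasi-everywhere on $\overline\Gamma_D\setminus S$.

If $s\le N-D$, then $S$ has zero capacity and we are done. If $N-D<s\le N$, we are in the first construction. For $x\in S$, the set $\Gamma_D\cap U_{2^{1-k}}(x)$ contains a translate of $S\cap U_{2^{-k}}(x)$, whose $D$-dimensional content is at least $c\,2^{-kD}$. Since $D>N-s$, its relative $s$-capacity at this scale is bounded below. Thus $\Gamma_D$ is not thin at $x$, and $u=0$ quasi-everywhere on $S$ as well. □

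### 5.2. Cold rays

We next show that a small heat potential on $S$ makes the boundary condition on $S$ effective.

**Lemma 5.** *There is $\varepsilon_0>0$ with the following property. Let $\Gamma_D$ be as in Lemma 4, and consider a dissipative solution with $\sup_SI_2\mu\le\varepsilon_0$. Let $v\in W_p$. Assume either that $v\in H_p$, or that $\nabla v\in L^b$ near $S$. Then*

$$1\le C\Big(\|v-1\|_{L^1(U_1^+)}+\|\nabla v\|_{L^b(U_1^+\cap\{p\ge b\})}\Big). \tag{25}$$

*Proof.* Let $x\in S$, $z\ne x$ and $|\omega|=1$. Then

$$\sup_{t>0}|x+t\omega-z|^{2-N}\le\big(|z-x|\sin\angle(\omega,z-x)\big)^{2-N}.$$

The function $\sin^{2-N}$ of the angle is integrable on the unit sphere. Hence

$$\int_{|\omega|=1}\ \sup_{t>0}I_2\mu(x+t\omega)\,d\omega\le CI_2\mu(x)\le C\varepsilon_0 .$$

Let $\mathbb S_+$ be the open upper hemisphere, and put

$$\Theta=\big\{(x,\omega)\in S\times\mathbb S_+:\ C_0I_2\mu(x+t\omega)\le(\beta-b)/L\ \text{ for all }t>0\big\}.$$

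This set is relatively closed, because $I_2\mu$ is lower semicontinuous. For small $\varepsilon_0$, its $d\nu\,d\omega$-measure is at least $|\mathbb S_+|/2$. By (12) and (A1),

$$x+t\omega\in E:=U_1^+\cap\{p\ge b\}\qquad\text{for }(x,\omega)\in\Theta,\ \ 0<t<\tfrac12 .$$

Define

$$\mathcal L(\varphi)=\int_\Theta\int_{1/4}^{1/2}\varphi(x+t\omega)\,dt\,d\nu(x)\,d\omega .$$

Then $\mathcal L(1)\ge|\mathbb S_+|/8$ and $|\mathcal L(\varphi)|\le4^{N-1}\|\varphi\|_{L^1(U_1^+)}$.

Suppose that $\varphi\in W^{1,1}(\Omega)$ is smooth near $S$ and vanishes on $S$. Integrating along the rays and using (24), we obtain

$$|\mathcal L(\varphi)|\le\int_E|\nabla\varphi|\,I_1\nu\,dy\le C\|\nabla\varphi\|_{L^b(E)}. \tag{26}$$

A smooth function vanishing on $\Gamma_D$ also vanishes on $S$. Convergence in $W_p$ implies convergence in $L^1$, and convergence of the gradients in $L^b(E)$. So (26) holds for every $v\in H_p$.

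If instead $\nabla v\in L^b$ near $S$, take a smooth cut-off $\zeta$, equal to $1$ near $S$, such that $\zeta v\in W_b=H_b$. Approximate $\zeta v$ in $W^{1,b}$ by smooth functions $\varphi_k$ vanishing on $\Gamma_D$. Applying (26) to $\varphi_k+(1-\zeta)v$ and letting $k\to\infty$, we again get (26) for $v$.

In both cases (25) follows from $\mathcal L(1)=\mathcal L(1-v)+\mathcal L(v)$. □

### 5.3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For $V\in(0,1)$, take $\Gamma_D$ from Lemma 4 with $\delta=V^{\beta^2}$. Then (i) holds, and dissipative solutions exist by Proposition 1.

We claim that, if $V_0$ is small, no dissipative solution with data as in (ii) has $u\in H_p$, and none has $\nabla u\in L^b$ near $S$.

Otherwise there is a sequence as in Proposition 2 in which each $u_n$ has one of these two properties. For large $n$, Proposition 3 applies at every $x\in S$. Consequently,

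$$\sup_{x\in S}I_2\mu_n(x)\le C\int_0^\infty\min\{t^{N-\eta},V_n^\beta\}\,t^{1-N}dt\longrightarrow0 .$$

So (25) holds for $v_n=u_n/V_n$. By Proposition 2, the first term on its right-hand side tends to zero. So does the second, because

$$|\xi|^b\le\varepsilon^b+\varepsilon^{b-\beta}|\xi|^p\qquad\text{for }b\le p\le\beta,\quad0<\varepsilon<1 .$$

This contradiction proves the claim. Since $H$-solutions are dissipative, (ii) follows.

Finally, suppose that $p=\sigma(\theta)$ has a representative in $C(\overline\Omega)$; this is the case if $\theta$ has one. Since $\theta\in W_0^{1,1}(\Omega)$, this representative equals $\beta$ on $\partial\Omega$. Then $p\ge b$ near $S$, and so $\nabla u\in L^b$ near $S$, contrary to the claim. This proves (iii). □

*Proof of Corollary 1.* The first assertion is Theorem 1(ii). Suppose that $(B_n,u_n,\theta_n,p_n)\in\widehat\Xi_0(\tau_n)$ with $\tau_n\to0$. By the $BV$-bound and the compactness of $\mathfrak S_{ad}$, we may assume that $B_n$ converges a.e. and $p_n$ converges uniformly. Lemma 3, with $\varepsilon_n=0$, then gives a dissipative solution with a continuous exponent. This contradicts Theorem 1(iii). □

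## 6. On solvability for $\beta<2$

*Proof of Theorem 3.* Here the constants may depend on $\Gamma_D$ and $g$. Take $\kappa<2-\beta$ in (13). Let $\mathcal K_R$ be the set of functions on $\overline\Omega$ that vanish on $\partial\Omega$ and have $\kappa$-Hölder seminorm at most $R$. It is convex and compact in $C(\overline\Omega)$.

For $\vartheta\in\mathcal K_R$, put $p=\sigma(\vartheta)$. Let $u\in H_p$ solve (6), and set $\Phi(\vartheta)=G_B(|\nabla u|^p)$. We apply Schauder's theorem to $\Phi$.

*Step 1: an invariant set.* Let $E_k=\{|u|>k\}$. Testing (6) with $(|u|-k)_+\operatorname{sign}u$ gives $\int_{E_k}|\nabla u|^p\le C|E_k|$, and hence $\int_{E_k}|\nabla u|\le C|E_k|$. The Sobolev inequality yields

$$(j-k)|E_j|^{1-1/N}\le C|E_k|,\qquad j>k.$$

By Stampacchia's iteration lemma, $\|u\|_{L^\infty}\le C$.

Next test (6) with $\zeta^\beta u$, where $\zeta$ is a cut-off for $U_r(x)\subset U_{2r}(x)$ and $r\le1$. Since $(\beta-1)p'\ge\beta$, Young's inequality gives

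$$\int_{\Omega\cap U_r(x)}|\nabla u|^p\le Cr^{N-\beta}.$$

As $N-2+\kappa<N-\beta$, estimate (13) bounds the Hölder seminorm of $\Phi(\vartheta)$ independently of $R$. So $\Phi(\mathcal K_R)\subset\mathcal K_R$ for large $R$.

*Step 2: stability of the boundary condition.* Let $\vartheta_n\to\vartheta$ in $\mathcal K_R$, and let $p_n,u_n$ be the corresponding exponents and solutions. Along a subsequence, $u_n\rightharpoonup u$ in $W^{1,\alpha}$. By Lemma 2, $u\in W_p$ with $p=\sigma(\vartheta)$. We show that $u\in H_p$.

Put $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$, and let $\mathcal Tv(x)$ be the mean of $v$ over $U^x:=U_{\varrho(x)/2}(x)$. The operator $\mathcal T$ is an average of compositions with the maps $x\mapsto x+\varrho(x)y/2$, $|y|<1$. These maps are uniformly bi-Lipschitz and fix $\partial\Omega$. So $\mathcal T$ is bounded in $W^{1,\alpha}$ and preserves both traces and Lipschitz continuity. Moreover, $|\nabla\mathcal Tv|\le\frac32m$, where $m(x)$ is the mean of $|\nabla v|$ over $U^x$.

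Suppose $\int|\nabla v|^{p_n}\le1$. Then $m\le C\varrho^{-N}$, while $s(x):=\inf_{U^x}p_n\ge\beta-C\varrho(x)^\kappa$. Hence $m^{\beta-s}\le C$. By Jensen's inequality,

$$m(x)^\beta\le\frac{C}{|U^x|}\int_{U^x}\big(1+|\nabla v|^{p_n}\big)\,dy .$$

Integrating in $x$ shows that $\mathcal T:W_{p_n}\to W_\beta$ is bounded uniformly in $n$. In particular, $\mathcal TH_{p_n}\subset H_\beta$. Passing to the weak limit gives $\mathcal Tu\in H_\beta\subset H_p$.

The function $u-\mathcal Tu$ belongs to $W_p$ and has zero trace on all of $\partial\Omega$. Since $p$ is Hölder continuous and $\Omega$ is smooth, it is a $W_p$-limit of functions from $C_0^\infty(\Omega)$ (see Zhikov, 2011). Thus $u\in H_p$.

*Step 3: continuity of $\Phi$.* The function $u_n$ minimizes $\int(|\nabla v|^{p_n}/p_n-g\cdot\nabla v)$ over $H_{p_n}$. Compare it with smooth competitors and use Lemma 2. This shows that $u$ minimizes the corresponding functional over $H_p$, so $u$ is the unique solution of (6).

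Let $\mu$ be a weak-$*$ limit of $|\nabla u_n|^{p_n}dx$ on $\overline\Omega$. Since $p_n\to p$ in $C(\overline\Omega)$, Lemma 2 with $a_n=0$ gives $\mu\ge|\nabla u|^pdx$. The total masses agree, because

$$\mu(\overline\Omega)=\lim_n\int g\cdot\nabla u_n=\int g\cdot\nabla u=\int|\nabla u|^p .$$

Hence $\mu=|\nabla u|^pdx$. By (14) and the compactness of $\mathcal K_R$, we get $\Phi(\vartheta_n)\to\Phi(\vartheta)$ uniformly. A fixed point of $\Phi$ gives the required $H$-solution. □

## 7. Conclusion

The feasibility hypothesis in the theory of the OCP (1)–(4) cannot be dropped for general mixed boundary conditions. It does not follow from smoothness of $\sigma$, $g$ and $\partial\Omega$, even when the data are small and $H=W$ for all constant exponents. In our examples the Joule heat itself forces $H_p\ne W_p$, for every admissible control.

For monotone laws this gives a dichotomy at the Ohmic exponent. Let $\sigma$ be Lipschitz, non-increasing and non-constant on $[0,\infty)$. Assume that $1<\alpha=\sigma(\infty)<N$, that $\beta=\sigma(0)<\min\{\alpha^*,2N-2\}$, and that $\beta\ne2$. In a domain satisfying (A2), $H$-solutions then exist for all electrodes and all bounded data if and only if $\beta<2$.

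The counterexamples need an interface between $\Gamma_D$ and $\Gamma_N$ that is not Lipschitz, although one singular point suffices when $\beta>N$. They give no counterexample for a Lipschitz interface or for $\Gamma_N=\emptyset$. The cases $\beta=2$ and $\beta\ge2N-2$ are not treated here.
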